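# Optimal Step-Size Rules for Stochastic Fixed Point Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much a stochastic gradient method on a finite training set can gain by choosing its step size after the sample is drawn. Samples remain independent, the search direction is unchanged, and interpolation is not assumed. We show that a counting rule, which uses only the two endpoints of a step range of any fixed relative width, essentially squares the convergence rate. The resulting stochastic fixed point optimization algorithm approaches the solution of a strongly convex, strictly feasible classifier ensemble problem at the almost sure rate $O(\log n/n)$, in place of the usual $n^{-1/2}$. For unconstrained problems with $M$ samples, $N$ variables, and condition number $\kappa$, the best mean squared error attainable by a step-size rule is of order $\kappa\min\{N,M\}/n^2$. The order is exact when $N\ge M$ and is determined up to one logarithm otherwise. The lower bound holds even when the step sizes, the sample order, and the averaging weights are chosen with complete knowledge of the problem. In particular, no sample order improves on random reshuffling by more than logarithmic factors in the high-dimensional worst case.**

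***Index Terms*—classifier ensemble, fixed point, line search, lower bound, quasi-nonexpansive mapping, random reshuffling, step range, stochastic gradient method**

## I. Introduction

Learning an ensemble of $N$ classifiers from $M$ samples under sparsity and diversity constraints [2] is a least-squares problem over a set that is hard to project onto. Iiduka [1] represented this set by a quasi-nonexpansive mapping and alternated that mapping with stochastic gradient steps. To avoid fixing the step sizes beforehand, he prescribed only a *step range* and let a line search on the current sample select a value in it. The selection was intended to speed up convergence, but no rate was proved. This leaves a basic question: can selection within a step range improve the order of convergence, and if so, by how much?

Existing theory gives little reason to expect an improvement. For strongly convex problems, schedules fixed in advance cannot make the mean squared error decay faster than $1/n$ [3]; see [4], [5] for recent work on the design of such schedules. Stochastic line searches converge rapidly when all sample losses share a minimizer [6]. Without that assumption, dependence on the current sample is a source of bias, and the known corrections recover at best the ordinary stochastic rates [7], [8]. Faster rates have come from changing the search direction, as in variance reduction [9], or from abandoning independent sampling, as in reshuffling [10]–[14].

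We show that the step size alone suffices, and we find the limit of what it can do.

1. **Acceleration under fixed point constraints.** Take the upper end of the range if the drawn sample has so far received less than its share of weight, and the lower end otherwise. The algorithm of [1] then has error $O(\log n/n)$ almost surely (Theorem III.1). Neither strict complementarity nor linear independence of the active constraints is needed.
2. **Explicit rates.** Without constraints, the same rule has mean squared error $O(\kappa M/n^2)$ (Theorem III.2). A second rule achieves $O(\kappa N\log n/n^2)$ (Theorem III.3).
3. **Optimality.** On a single explicit problem, every sample order and every sequence of nonnegative step sizes up to half the inverse strong convexity constant leaves a squared error $\Omega(\kappa\min\{N,M\}/n^2)$ (Theorem III.4).

The third result also sharpens the theory of sample ordering. To our knowledge, the best previous lower bound for arbitrary permutations of convex losses is that of Cha, Lee, and Yun [14], which assumes a constant step size. Ours is larger by the factor $\min\{N,M\}$ and lets the step size change at every iteration.

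Section II states the problem and examines the existing selection rules. Section III gives the new rules and the main theorems. Section IV compares them with earlier results, and Section V concludes. The proofs are in the appendices.

## II. Mathematical Preliminaries

### A. Definitions and Notation

We write $\|\cdot\|$ for the Euclidean norm, $P_Y$ for the projection onto a closed convex set $Y$, and $d(x,Y):=\|x-P_Y(x)\|$. A mapping $Q\colon\mathbb R^N\to\mathbb R^N$ with fixed point set $\mathrm{Fix}(Q)$ is *quasi-firmly nonexpansive* if

$$\|Q(x)-y\|^2+\|x-Q(x)\|^2\le\|x-y\|^2\qquad(x\in\mathbb R^N,\ y\in\mathrm{Fix}(Q)).$$

The *subgradient projection* relative to a convex function $h$ maps $x$ to $x-h(x)u/\|u\|^2$ with $u\in\partial h(x)$ if $h(x)>0$, and fixes $x$ otherwise.

We use the Baillon–Haddad inequality [15]: a convex function $h$ with $L$-Lipschitz gradient satisfies

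$$\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle.$$

The symbols $K,K_1,K_2,\dots$ denote positive absolute constants.

### B. Main Problem and Classifier Ensemble

**Problem II.1** *Find the minimizer $x^\star$ of $f:=\frac1M\sum_{i=1}^Mf_i$ over $X:=\mathrm{Fix}(Q)$.*

We consider the following conditions.

- **(A1)** Each $f_i\colon\mathbb R^N\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We set $\kappa:=L/\mu$.
- **(A2)** $Q$ is quasi-firmly nonexpansive, and $X=\{x\colon h_j(x)\le0\text{ for all }j\}$ for finitely many convex functions $h_j$ with Lipschitz gradients. Some $\bar x$ satisfies $h_j(\bar x)<0$ for all $j$. The set $X$ lies in the interior of a compact convex set $C$.
- **(A3)** There is $\Gamma\ge1$ such that every $x\in C$ satisfies $d(x,X)\le\Gamma\|x-Q(x)\|$ and

$$x-Q(x)=\sum_j\tau_j\nabla h_j(x')\tag{1}$$

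  for some $x'\in\{x,Q(x)\}$ and some $\tau_j\ge0$, where $\tau_j=0$ whenever $h_j(x')<0$.

In the classifier ensemble problem [1], [2], $f_i(x)=\frac12(\langle z_i,x\rangle-l_i)^2$, where $z_i$ lists the classifier outputs on sample $i$ and $l_i$ is its label. The constraints are $x\ge0$, $\|x\|_1\le t_1$, and

$$f_{\rm div}(x):=\sum_{i=1}^M\big(\langle[z_i],x\rangle-\langle z_i,x\rangle^2\big)\ge t_2,$$

where $[z_i]$ is the entrywise square of $z_i$. The mapping in [1] is $Q=\frac12(\mathrm{Id}+\sum_{k=1}^3\omega_kQ_k)$, with positive weights $\omega_k$ summing to one. Here $Q_1$ projects onto the nonnegative orthant, and $Q_2,Q_3$ are the subgradient projections relative to $\|\cdot\|_1-t_1$ and $t_2-f_{\rm div}$.

**Proposition II.1**

(i) *Suppose that the vectors $z_i$ span $\mathbb R^N$, that some point satisfies all the ensemble constraints strictly, and that $C$ is a sufficiently large ball. Then the classifier ensemble problem satisfies (A1)–(A3).*

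(ii) *If $X$ and $C$ are as in (A2), then $Q=P_X$ satisfies (A2) and (A3).*

### C. Step Ranges and Existing Rules

Let $i_{n_0},i_{n_0+1},\dots$ be independent and uniform on $\{1,\dots,M\}$. Numbering the iterations from $n_0$ simplifies the formulas. Fix $\alpha\in[0,1)$ and put $Q_\alpha:=\alpha\,\mathrm{Id}+(1-\alpha)Q$. Starting from $x_{n_0}\in C$, the iteration of [1, Algorithm 2] is

$$x_{n+1}=P_C\big[Q_\alpha(x_n)-\lambda_n\nabla f_{i_n}(Q_\alpha(x_n))\big].\tag{2}$$

We describe the step range by its center $\eta_n>0$ and its relative half-width $\theta\in(0,1/2]$:

$$\lambda_n=w_n\eta_n,\qquad w_n\in[1-\theta,1+\theta].\tag{3}$$

A *step-size rule* chooses $w_n$ using the problem data and $i_{n_0},\dots,i_n$.

The *unconstrained case* is $Q=\mathrm{Id}$ and $C=\mathbb R^N$ under (A1) alone. Then (2) is plain stochastic gradient descent,

$$x_{n+1}=x_n-\lambda_n\nabla f_{i_n}(x_n),\tag{4}$$

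and we write $g_i:=\nabla f_i(x^\star)$ and $\sigma:=\max_i\|g_i\|$. Note that $\sum_ig_i=0$.

The next example shows that a fast rule must look at the current sample, and that it must do so with care.

**Example II.1** Let $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$, and $Q=P_{[-1,1]}$, so that $x^\star=0$. Take $\eta_n=\gamma/n$, $n_0\ge3\gamma$, and $|x_{n_0}|\le1$. Then $x_{n+1}=(1-\lambda_n)x_n\pm\lambda_n\in[-1,1]$.

(i) If $w_n$ is chosen before $i_n$ is drawn, then $\mathbb E[x_{n+1}^2]\ge(1-3\eta_n)\mathbb E[x_n^2]+\eta_n^2/4$. Iterating from $\lceil n/2\rceil$ to $n$ gives $\mathbb E[x_n^2]=\Omega(1/n)$. The Armijo search of [1, Algorithm 3] with parameter $c$ has the same lower bound. It accepts every step of size at most $2(1-c)$, so it eventually always returns the upper endpoint.

(ii) If $w_n=1+\theta$ for $i_n=1$ and $w_n=1-\theta$ for $i_n=2$, then $\mathbb E[x_{n+1}]=(1-\eta_n)\mathbb E[x_n]+\theta\eta_n$. Hence $\mathbb E[x_n]\to\theta$, and the bounded sequence $(x_n)$ does not converge in probability to $x^\star$. Thus [1, Corollary III.1] does not hold for arbitrary sample-dependent selections.

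## III. Optimal Step-Size Rules

### A. Counting step-size rule

Algorithm 1 records the total multiplier that each sample has received. It adds $M$ stored numbers and $O(1)$ operations per iteration to (2), and it needs no extra function or gradient evaluations.

---
**Algorithm 1** Counting step-size rule

**Require:** $\theta\in(0,1/2]$, $(\eta_n)_{n\ge n_0}$, $x_{n_0}$

1. Set $W_1,\dots,W_M\leftarrow0$.
2. For $n=n_0,n_0+1,\dots$:
   - Draw $i_n$.
   - Set $w_n:=1+\theta$ if $W_{i_n}<(n-n_0)/M$, and $w_n:=1-\theta$ otherwise.
   - Set $W_{i_n}\leftarrow W_{i_n}+w_n$.
   - Compute $x_{n+1}$ by (2) with $\lambda_n:=w_n\eta_n$.
---

**Theorem III.1** *Suppose that (A1)–(A3) hold and that*

**(S)** *$\eta_n\log n$ is eventually nonincreasing and tends to $0$, and $\limsup_n(\eta_{n+1}^{-1}-\eta_n^{-1})<\mu$.*

*Then Algorithm 1 satisfies, almost surely,*

$$\|x_n-x^\star\|=O(\eta_n\log n).$$

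The choice $\eta_n=\gamma/n$ with $\gamma>1/\mu$ gives the rate $O(\log n/n)$. The choice $\eta_n=\gamma\log n/n$ with any $\gamma>0$ gives $O(\log^2n/n)$ and uses no problem constants. By Proposition II.1, the theorem covers the ensemble algorithm of [1], as well as the version with exact projections.

In the unconstrained case we can track every parameter. Let

$$\eta_n:=\frac{32}{\mu n},\qquad n_0\ge96\kappa,\qquad R:=\|x_{n_0}-x^\star\|.\tag{5}$$

**Theorem III.2** *In the unconstrained case with (5), Algorithm 1 satisfies, for all $n\ge n_0$,*

$$\mathbb E\|x_n-x^\star\|^2\le2\Big(\frac{n_0}n\Big)^7R^2+K_1\frac{\kappa\sigma^2M}{\theta^2\mu^2n^2}.$$

### B. Balancing step-size rule

When $N\ll M$, it is better to balance the sampled gradients as well as the counts. Algorithm 2 does so by a linear feedback modeled on the self-balancing walk of Alweiss, Liu, and Sawhney [16]. It makes one additional pass over the data each time $n$ doubles. Below, $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^M$, $\mathbf 1$ is the all-ones vector, and $0/0:=0$.

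---
**Algorithm 2** Balancing step-size rule

**Require:** $\theta\in(0,1/2]$, $(\eta_n)_{n\ge n_0}$, $x_{n_0}$

For $T=n_0,2n_0,4n_0,\dots$:

1. Set $v_i:=\nabla f_i(x_T)-\nabla f(x_T)$ and $\hat\sigma:=\max_i\|v_i\|$.
2. Set $\phi_i:=2^{-1/2}(v_i/\hat\sigma,\ \mathbf e_i-\mathbf 1/M)\in\mathbb R^{N+M}$, $\ell:=8\theta^{-2}\log T$, and $s_T:=0$.
3. For $n=T,\dots,2T-1$:
   - Draw $i_n$, and set $\tilde w_n:=1-\langle s_n,\phi_{i_n}\rangle/\ell$ and $s_{n+1}:=s_n+\tilde w_n\phi_{i_n}$.
   - Let $w_n$ be the point of $[1-\theta,1+\theta]$ nearest to $\tilde w_n$.
   - Compute $x_{n+1}$ by (4) with $\lambda_n:=w_n\eta_n$.
---

**Theorem III.3** *In the unconstrained case with (5), suppose that $N\le M$ and $n_0^2/\log n_0\ge K_2\kappa^3M/\theta^2$. Then Algorithm 2 satisfies, for all $n\ge n_0$,*

$$\mathbb E\|x_n-x^\star\|^2\le24\Big(\frac{n_0}n\Big)^3R^2+K_3\frac{\kappa\sigma^2N\log n}{\theta^2\mu^2n^2}.$$

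### C. Limits of all step-size rules

The next theorem is deterministic. It therefore applies to every line search and every sampling scheme, including those that know the solution and the future samples. Its iterations are numbered from $0$.

**Theorem III.4** *Let $N,M\ge2$, $m:=\min\{N,M\}$, $\kappa\ge3$, and $\mu,\sigma>0$. There are an unconstrained problem with these parameters and a point $x_0$ with $\|x_0-x^\star\|=\sigma/\mu$ that have the following property. For every $n\ge\kappa m$, all indices $i_0,\dots,i_{n-1}$, and all step sizes $\lambda_0,\dots,\lambda_{n-1}\in[0,1/(2\mu)]$, every convex combination $\hat x$ of the iterates $x_0,\dots,x_n$ of (4) satisfies*

$$\|\hat x-x^\star\|^2\ge K_4\frac{\kappa\sigma^2m}{\mu^2n^2},\qquad f(\hat x)-f(x^\star)\ge\frac{K_4}2\,\frac{L\sigma^2m}{\mu^2n^2}.$$

For large $\kappa$, the permitted steps far exceed the stability threshold $2/L$. Combining the theorem with Theorems III.2 and III.3 at $\theta=1/2$ answers the question in the introduction.

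**Corollary III.1** *Fix $N,M\ge2$, $\kappa\ge3$, and $\mu,\sigma>0$. Consider unconstrained problems with these parameters, started within distance $\sigma/\mu$ of the solution. Let $\mathcal E_n$ be the least worst-case mean squared error after $n$ iterations of (4), over all ways of choosing step sizes in $[0,1/(2\mu)]$ under independent uniform sampling. For all sufficiently large $n$,*

$$K_4\min\{N,M\}\le\frac{\mu^2n^2}{\kappa\sigma^2}\,\mathcal E_n\le K_5\min\{N\log n,M\}.$$

*The same inequalities hold if the method may also choose the samples.*

Theorem III.1 with $\eta_n=\gamma/n$ is likewise sharp up to its logarithm. Indeed, for steps at most $1/L$, the problem constructed for Theorem III.4 satisfies $\|x_{n+1}-x^\star\|\le(1-\mu\lambda_n)\|x_n-x^\star\|+\sigma\lambda_n$. Its iterates thus stay in a ball, which can serve as $X$.

Finally, narrowing the range has a cost on every problem with $\sigma>0$, including least squares.

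**Proposition III.1** *In the unconstrained case, let $\Sigma:=\frac1M\sum_ig_ig_i^\top$ and suppose that $\eta_n\to0$. Every step-size rule obeying (3) satisfies*

$$\limsup_{n\to\infty}\ \eta_n^{-2}\,\mathbb E\|x_n-x^\star\|^2\ge\frac{(\operatorname{tr}\Sigma^{1/2})^2}{64\theta^2}.$$

If the $g_i$ are the vertices of a regular simplex, the right side equals $(M-1)\sigma^2/(64\theta^2)$. Hence the factor $M/\theta^2$ in Theorem III.2 is necessary.

## IV. Comparisons With Existing Results

Table I lists the leading terms of the mean squared error, in units of $\sigma^2/\mu^2$ and for fixed $\theta$. The symbol $\tilde O$ hides logarithms.

**TABLE I:** Rates of iteration (4)

| Sampling | Step sizes | Bound | Source |
|---|---|---|---|
| independent | fixed in advance | $\Omega(1/n)$ | [3] |
| random reshuffling | constant | $\tilde O(\kappa M/n^2)$ | [11] |
| independent | counting rule | $O(\kappa M/n^2)$ | Theorem III.2 |
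| independent | balancing rule | $O(\kappa N\log n/n^2)$ | Theorem III.3 |
| arbitrary | arbitrary in $[0,1/(2\mu)]$ | $\Omega(\kappa\min\{N,M\}/n^2)$ | Theorem III.4 |

*Sample ordering.* Rajput, Lee, and Papailiopoulos [13] asked whether random permutations are optimal and proved a lower bound of order $1/(Mn^2)$ for arbitrary ones. Cha, Lee, and Yun [14] raised it to $L\sigma^2/(\mu^2n^2)$ in objective value for convex losses. Both bounds concern constant step sizes. The GraB method [12] chooses permutations by balancing gradients and removes the factor $M$ from the rate of reshuffling, with constants that can depend on the dimension. Theorem III.4 shows that this dependence is unavoidable. Up to logarithms, no ordering improves on the worst-case bound for reshuffling by more than the factor $M/\min\{N,M\}$.

*Constraints.* Proximal reshuffling [17] obtains fast rates by applying the proximal mapping once per pass. Iteration (2) applies a nonlinear mapping between any two gradient steps, which obstructs the cancellation of noise. We overcome this with Lemma A.3, a Lyapunov form of a geometric construction of Dupuis and Ishii [18] for reflection in polyhedra.

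*Related ideas.* Online thinning [19] lowers the discrepancy of independent samples by discarding some of them. Multipliers based on participation history correct bias in federated learning [20], and self-repellent sampling reduces the constant in the usual stochastic rate [21]. The shifted iterate in Lemma A.2 follows [11]. Converting oscillation into drift through a discontinuous Hessian is a device from the lower bounds for shuffling [13], [14].

## V. Conclusion

Selecting the step size within a step range improves the mean squared error of the stochastic gradient method from order $1/n$ to order $1/n^2$, and choosing the samples as well gives no further worst-case gain beyond a logarithm. The acceleration persists, almost surely and up to a logarithm, under the fixed point constraints of the classifier ensemble problem.

These results concern optimization error on a finite training set whose indices are visible. They do not improve the population risk, and they do not compete with the linear rates of methods that change the search direction [9]. The absolute constants have not been optimized. Whether the logarithm in Corollary III.1 is needed when $N\ll M$ remains open.

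## Appendix A: Proofs of Proposition II.1 and Lemmas

We first record a consequence of (1). Put $s:=-\max_jh_j(\bar x)>0$. If $\tau_j>0$, convexity gives $\langle\nabla h_j(x'),x'-\bar x\rangle\ge h_j(x')-h_j(\bar x)\ge s$. Therefore,

$$s\sum_j\tau_j\le\|x-Q(x)\|\,\|x'-\bar x\|.\tag{6}$$

*Proof of Proposition II.1:* (i) Condition (A1) is immediate. The mapping $Q$ is quasi-firmly nonexpansive, and its fixed point set is the constraint set [1, Section II-C]. Take as the $h_j$ the negated coordinate functions, the functions $\langle\varsigma,x\rangle-t_1$ for $\varsigma\in\{\pm1\}^N$, and $t_2-f_{\rm div}$. This gives (A2).

Every subgradient of $\|\cdot\|_1$ at $x$ is a convex combination of sign vectors $\varsigma$ with $\langle\varsigma,x\rangle=\|x\|_1$. Hence each $x-Q_k(x)$ is a nonnegative combination of gradients of constraints violated at $x$, and (1) holds with $x'=x$.

Let $x\in C$ have $h(x):=\max_jh_j(x)>0$. The subgradients used by $Q_2$ and $Q_3$ are bounded on $C$, so $\sum_j\tau_j\ge\gamma h(x)$ for some $\gamma>0$ independent of $x$. By convexity, $(sx+h(x)\bar x)/(s+h(x))\in X$, so $d(x,X)\le h(x)\|x-\bar x\|/s$. These two estimates and (6) give the distance bound in (A3).

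(ii) The projection is quasi-firmly nonexpansive, and $\Gamma=1$ works. The vector $x-P_X(x)$ is normal to $X$ at $x'=P_X(x)$. Under strict feasibility, this normal cone is generated by the active gradients. □

In Algorithm 1, define the *surplus* of sample $i$ by

$$b_{n,i}:=\sum_{k=n_0}^{n-1}\Big(w_k\mathbb 1\{i_k=i\}-\frac1M\Big).$$

Thus $w_n=1+\theta$ exactly when $b_{n,i_n}<0$. We write $\mathbb E_n$ for expectation conditional on the indices drawn before iteration $n$.

**Lemma A.1** *For all $n$ and $i$, $\mathbb E[b_{n,i}^2]\le42/\theta^2$. Almost surely, $\max_i|b_{n,i}|=O(\log n)$.*

*Proof:* Fix $i$, and set $\zeta:=b_{n+1,i}-b_{n,i}$ and $\Phi_n:=\cosh(\theta b_{n,i}/4)$. We have $|\zeta|\le3/2$ and $\mathbb E_n[\zeta^2]\le9/(4M)$. Moreover, $\mathbb E_n[\zeta]$ equals $\theta/M$ if $b_{n,i}<0$ and $-\theta/M$ otherwise.

For $|z|\le1$, $\cosh(a+z)\le\cosh a+z\sinh a+z^2\cosh a$. Since $|\sinh a|\ge\cosh a-1$,

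$$\mathbb E_n[\Phi_{n+1}]\le\Phi_n+\frac{\theta^2}{64M}(16-7\Phi_n).$$

Induction gives $\mathbb E[\Phi_n]\le16/7$. The first claim follows from $\cosh z\ge1+z^2/2$. Markov's inequality gives $\mathbb P[|b_{n,i}|>8\theta^{-1}\log n]\le5/n^2$, and the Borel–Cantelli lemma gives the second claim. □

**Lemma A.2** *Consider the unconstrained case with (5) and any step-size rule. Put $E_k:=\mathbb E\|x_k-x^\star\|^2$. Let $n\ge T\ge n_0$ and $Z_k:=\sum_{t=T}^{k-1}w_tg_{i_t}$. If $\mathbb E\|Z_k\|^2\le B^2$ for $T\le k\le n$, then*

$$E_n\le2(T/n)^7E_T+56\kappa\eta_n^2B^2.$$

*Proof:* Define

$$e_k:=x_k-x^\star+\eta_kZ_k,\qquad\Delta_k:=\nabla f_{i_k}(x_k)-g_{i_k},\qquad q_k:=\langle\Delta_k,x_k-x^\star\rangle.$$

Since $\eta_k-\eta_{k+1}=\eta_k/(k+1)$,

$$e_{k+1}=e_k-\lambda_k\Delta_k-\frac{\eta_k}{k+1}Z_{k+1}.\tag{7}$$

The Baillon–Haddad inequality gives $\|\Delta_k\|^2\le Lq_k$. Hence $2\eta_k|\langle\Delta_k,Z_k\rangle|\le q_k/2+2L\eta_k^2\|Z_k\|^2$. Using $\lambda_k\le1/(2L)$ and $\lambda_k\in[\eta_k/2,3\eta_k/2]$, we obtain

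$$\|e_k-\lambda_k\Delta_k\|^2\le\|e_k\|^2-\tfrac12\eta_kq_k+3L\eta_k^3\|Z_k\|^2.$$

The right side no longer contains $w_k$. Strong convexity gives

$$\mathbb E_k[q_k]\ge\mu\|x_k-x^\star\|^2\ge\tfrac\mu2\|e_k\|^2-\mu\eta_k^2\|Z_k\|^2.$$

Therefore,

$$\mathbb E\|e_k-\lambda_k\Delta_k\|^2\le\Big(1-\frac8k\Big)\mathbb E\|e_k\|^2+\frac{128\kappa}k\eta_k^2B^2.$$

Apply $\|a+b\|^2\le(1+1/k)\|a\|^2+(k+1)\|b\|^2$ to (7). As $k\ge96$,

$$\mathbb E\|e_{k+1}\|^2\le\Big(1-\frac7k\Big)\mathbb E\|e_k\|^2+\frac{131\kappa}k\eta_k^2B^2.$$

Because $\eta_{k+1}^2\ge(1-2/k)\eta_k^2$, the numbers $a_k:=\mathbb E\|e_k\|^2-27\kappa\eta_k^2B^2$ satisfy $a_{k+1}\le(1-7/k)a_k$. Thus $a_n\le(T/n)^7E_T$. The bound $E_n\le2\mathbb E\|e_n\|^2+2\eta_n^2B^2$ finishes the proof. □

The next lemma modifies the squared norm so that it has a subgradient orthogonal to every nearly active constraint normal.

**Lemma A.3** *Let $A\subset\mathbb R^N$ be finite. There are $r\ge0$ and functions $V_\varepsilon\colon\mathbb R^N\to\mathbb R$ $(\varepsilon>0)$, nondecreasing in $\varepsilon$, such that for every $\varepsilon>0$ and $e\in\mathbb R^N$ some $u\in\mathbb R^N$ satisfies:*

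(i) *$\|u-e\|\le r\varepsilon$ and $\|e\|^2\le V_\varepsilon(e)\le\|u\|^2+r^2\varepsilon^2$;*

(ii) *$V_\varepsilon(e)-V_\varepsilon(e')\le2\langle u,e-e'\rangle$ for all $e'$;*

(iii) *if $a\in A\cup(-A)$ and $\langle a,e\rangle\le\varepsilon$, then $\langle a,u\rangle\le0$.*

*Proof:* Let $\mathcal Y$ be the finite family of subspaces spanned by subsets of $A$, including $\{0\}$. Choose $\beta,\delta>0$ such that $\|a\|\le\beta$ on $A$ and $d(a,Y)\ge\delta$ for all $Y\in\mathcal Y$ and $a\in A\setminus Y$. Define $r_k\ge0$ by $r_0:=0$ and $r_{k+1}^2:=r_k^2+(2+\beta r_k)^2/\delta^2$. Put $r:=r_N$ and

$$V_\varepsilon(e):=\max_{Y\in\mathcal Y}\big\{d(e,Y)^2+r_{\dim Y}^2\,\varepsilon^2\big\}.$$

Let $Y$ attain the maximum, and set $k:=\dim Y$ and $u:=e-P_Y(e)$. Comparison with the subspace $\{0\}$ gives $V_\varepsilon(e)\ge\|e\|^2$ and $\|P_Y(e)\|\le r_k\varepsilon$, which proves (i). The convex function $d(\cdot,Y)^2$ has gradient $2u$ at $e$, which proves (ii).

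For (iii), suppose that $\langle a,u\rangle>0$. Then $a\notin Y$, and $Y':=Y+\mathbb Ra\in\mathcal Y$ satisfies

$$d(e,Y')^2=\|u\|^2-\langle a,u\rangle^2/d(a,Y)^2.$$

Maximality of $Y$ forces $\langle a,u\rangle\ge(2+\beta r_k)\varepsilon$. Hence $\langle a,e\rangle\ge\langle a,u\rangle-\beta r_k\varepsilon\ge2\varepsilon$. □

## Appendix B: Proofs of Theorems III.1–III.4 and Proposition III.1

*Proof of Theorem III.1:* Translate so that $x^\star=0$. Fix a sample path on which $\max_i|b_{n,i}|=O(\log n)$. Implied constants may depend on the path, and all statements are for large $n$. Put $\varepsilon_n:=\eta_n\log n$.

By (S), there is $\nu\in(0,\mu)$ such that both $\eta_{n+1}/\eta_n$ and $\varepsilon_{n+1}/\varepsilon_n$ lie in $[1-\nu\eta_n,1]$. For $v_n\ge0$, $q\in\{1,2\}$, and $p>q\nu$, we have

$$(1+p\eta_n)v_{n+1}\le v_n+O(\eta_n\varepsilon_n^q)\quad\Longrightarrow\quad v_n=O(\varepsilon_n^q).\tag{8}$$

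Indeed, $(1+p\eta_n)\varepsilon_{n+1}^q\ge(1+\frac12(p-q\nu)\eta_n)\varepsilon_n^q$, so (8) follows by induction with a sufficiently large constant.

*Step 1: feasibility.* Conditions (A2) and (A3) give, for $x\in C$,

$$d(Q_\alpha(x),X)^2\le d(x,X)^2-(1-\alpha)\|x-Q(x)\|^2\le\rho^2d(x,X)^2,$$

where $\rho:=(1-(1-\alpha)/\Gamma^2)^{1/2}<1$. The projection $P_C$ does not increase the distance to $X$. Hence $d(x_{n+1},X)\le\rho\,d(x_n,X)+O(\eta_n)$, and so

$$\|x_n-Q(x_n)\|\le d(x_n,X)=O(\eta_n).$$

As $X$ is compact and lies in the interior of $C$, the projection in (2) is eventually inactive. Let $x_n'$ and $\tau_{n,j}/(1-\alpha)$ be the point and coefficients in (1) at $x_n$. By (6), $\sum_j\tau_{n,j}=O(\eta_n)$, and

$$x_{n+1}-x_n=-\sum_j\tau_{n,j}\nabla h_j(x_n')-\eta_nw_n\nabla f_{i_n}(x_n)+O(\eta_n^2)=O(\eta_n).$$

*Step 2: removal of the noise.* Define

$$e_n:=x_n+\eta_n\sum_ib_{n,i}\nabla f_i(x_n)=x_n+O(\varepsilon_n).$$

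We have $\eta_{n+1}\nabla f_i(x_{n+1})-\eta_n\nabla f_i(x_n)=O(\eta_n^2)$ and

$$\sum_i(b_{n+1,i}-b_{n,i})\nabla f_i(x_n)=w_n\nabla f_{i_n}(x_n)-\nabla f(x_n).$$

All the gradients are Lipschitz. Therefore, any points $u_n=x_n+O(\varepsilon_n)$ satisfy

$$e_{n+1}-e_n=-\sum_j\tau_{n,j}\nabla h_j(u_n)-\eta_n\nabla f(u_n)+O(\eta_n\varepsilon_n).\tag{9}$$

Step 1 and (A3) also give

$$h_j(e_{n+1})\le O(\varepsilon_n)\ \text{ for all }j,\qquad h_j(e_{n+1})\ge-O(\varepsilon_n)\ \text{ if }\tau_{n,j}>0.\tag{10}$$

*Step 3: a preliminary rate.* Take $u_n=e_{n+1}$. If $\tau_{n,j}>0$, then $\langle u_n,\nabla h_j(u_n)\rangle\ge h_j(u_n)-h_j(0)\ge-O(\varepsilon_n)$. Since $\langle\nabla f(0),\cdot\rangle\ge0$ on $X$ and $d(u_n,X)=O(\varepsilon_n)$, we also have $\langle u_n,\nabla f(u_n)\rangle\ge\mu\|u_n\|^2-O(\varepsilon_n)$.

Insert (9) into $\|e_{n+1}\|^2-\|e_n\|^2\le2\langle e_{n+1},e_{n+1}-e_n\rangle$. This yields

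$$(1+2\mu\eta_n)\|e_{n+1}\|^2\le\|e_n\|^2+O(\eta_n\varepsilon_n).$$

By (8), $\|e_n\|^2=O(\varepsilon_n)$.

*Step 4: the full rate.* Let $J:=\{j\colon h_j(0)=0\}$ and $a_j:=\nabla h_j(0)$. Since $x_n'\to0$, the inequality $\tau_{n,j}>0$ implies $j\in J$. For $j\in J$, Step 3 gives

$$\langle a_j,e_{n+1}\rangle=h_j(e_{n+1})+O(\|e_{n+1}\|^2)=h_j(e_{n+1})+O(\varepsilon_n).$$

By (10), there is thus $\Lambda>0$ such that $\langle a_j,e_{n+1}\rangle\le\Lambda\varepsilon_{n+1}$ for all $j\in J$, and $|\langle a_j,e_{n+1}\rangle|\le\Lambda\varepsilon_{n+1}$ whenever $\tau_{n,j}>0$.

Apply Lemma A.3 with $A=\{a_j\colon j\in J\}$, $\varepsilon=\Lambda\varepsilon_{n+1}$, and $e=e_{n+1}$. Now let $u_n$ be the point that it provides, so that $u_n=x_n+O(\varepsilon_n)$. By part (iii), $\langle a_j,u_n\rangle\le0$ for $j\in J$, with equality if $\tau_{n,j}>0$.

Under strict feasibility, $-\nabla f(0)$ is a nonnegative combination of the $a_j$ with $j\in J$. Hence $\langle\nabla f(0),u_n\rangle\ge0$. Monotonicity of the gradients now gives

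$$\tau_{n,j}\langle u_n,\nabla h_j(u_n)\rangle\ge0,\qquad\langle u_n,\nabla f(u_n)\rangle\ge\mu\|u_n\|^2.$$

Put $v_n:=V_{\Lambda\varepsilon_n}(e_n)$ and fix $p\in(2\nu,2\mu)$. Part (ii), monotonicity in $\varepsilon$, and (9) imply

$$v_{n+1}-v_n\le-2\mu\eta_n\|u_n\|^2+O(\eta_n\varepsilon_n)\|u_n\|\le-p\eta_n\|u_n\|^2+O(\eta_n\varepsilon_n^2).$$

By part (i), $\|u_n\|^2\ge v_{n+1}-O(\varepsilon_n^2)$. Therefore (8) applies with $q=2$ and gives $\|e_n\|^2\le v_n=O(\varepsilon_n^2)$. Thus $\|x_n\|=O(\varepsilon_n)$. □

*Proof of Theorem III.2:* Take $T=n_0$ in Lemma A.2. Since $\sum_ig_i=0$, we have $Z_k=\sum_ib_{k,i}g_i$, which vanishes if $M=1$. For $M\ge2$, the surpluses are exchangeable because the rule treats all indices alike. Using $\sum_{i\ne j}\langle g_i,g_j\rangle=-\sum_i\|g_i\|^2$ and Lemma A.1, we obtain

$$\mathbb E\|Z_k\|^2=\big(\mathbb E[b_{k,1}^2]-\mathbb E[b_{k,1}b_{k,2}]\big)\sum_i\|g_i\|^2\le\frac{84M\sigma^2}{\theta^2}.$$

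Lemma A.2 gives the claim. □

*Proof of Theorem III.3:* Fix a stage $T$ and condition on the indices drawn before it. The vectors $\phi_i$ are then fixed, sum to zero, and have norm at most one. In this proof, $s_{2T}$ denotes the value before the next reset.

*Step 1: the feedback state.* We claim that, for $T\le n\le2T$,

$$\mathbb E\exp\langle u,s_n\rangle\le\exp(\ell\|u\|^2)\qquad(\|u\|\le1/2).\tag{11}$$

This holds for $n=T$. Write $\phi:=\phi_{i_n}$, $Y:=\langle u,\phi\rangle$, and $u':=u-Y\phi/\ell$. Then

$$\langle u,s_{n+1}\rangle=\langle u',s_n\rangle+Y,\qquad\|u'\|^2\le\|u\|^2-Y^2/\ell.$$

Since $s_n$ is independent of $i_n$, the induction hypothesis gives

$$\mathbb E\exp\langle u,s_{n+1}\rangle\le\exp(\ell\|u\|^2)\,\mathbb E\exp(Y-Y^2).$$

The last factor is at most one, because $\mathbb E[Y]=0$ and $\exp(Y-Y^2)\le1+Y$ for $|Y|\le1/2$. This proves (11). Averaging (11) over $\pm u$ and expanding at zero shows that $\mathbb E\langle u,s_n\rangle^2\le2\ell\|u\|^2$ for every $u$.

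*Step 2: clipping.* Let $S:=|\langle s_n,\phi_{i_n}\rangle|$, so that $|w_n-\tilde w_n|=(S-\theta\ell)_+/\ell$. By (11) and independence, $\mathbb E\exp(\theta S/2)\le2\exp(\ell\theta^2/4)$. The inequality $z_+^2\le e^z$ with $z=\theta(S-\theta\ell)/2$ gives

$$\mathbb E(w_n-\tilde w_n)^2\le\frac8{\theta^2\ell^2}\exp(-\ell\theta^2/4)\le T^{-2}.\tag{12}$$

*Step 3: accumulated noise.* Define a linear map $U\colon\mathbb R^N\times\mathbb R^M\to\mathbb R^N$ by

$$U(a,b):=\sqrt2\Big(\hat\sigma a+\sum_jb_j(g_j-v_j)\Big).$$

Since $\sum_jg_j=\sum_jv_j=0$, we have $U\phi_i=g_i$. Also $\|g_j-v_j\|\le2L\|x_T-x^\star\|$. As $N\le M$, the Frobenius norm satisfies

$$\|U\|_F^2=2N\hat\sigma^2+2\sum_j\|g_j-v_j\|^2\le4N\sigma^2+24ML^2\|x_T-x^\star\|^2.$$

In the notation of Lemma A.2,

$$Z_n=Us_n+\sum_{k=T}^{n-1}(w_k-\tilde w_k)g_{i_k}.$$

The first term has mean square at most $2\ell\|U\|_F^2$ by Step 1. The second has mean square at most $\sigma^2$ by (12) and Minkowski's inequality. Removing the conditioning, we find

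$$\mathbb E\|Z_n\|^2\le18\ell N\sigma^2+96\ell ML^2E_T\qquad(T\le n\le2T).$$

*Step 4: recursion over stages.* For a sufficiently large $K_2$, the assumption on $n_0$ ensures that $56\kappa\eta_T^2\cdot96\ell ML^2\le1/16$ at every stage. Put $\Theta:=\kappa\sigma^2N/(\theta^2\mu^2)$. Lemma A.2 gives

$$E_n\le\Big(2\Big(\frac Tn\Big)^7+\frac1{16}\Big)E_T+K\Theta\frac{\log T}{T^2}\qquad(T\le n\le2T).\tag{13}$$

At $n=2T$, the coefficient of $E_T$ is below $1/8$. Induction over the stages yields $E_T\le(n_0/T)^3R^2+8K\Theta\log T/T^2$. Substituting this into (13) and using $T\le n\le2T$ proves the theorem. □

*Proof of Theorem III.4:* By rescaling, we may assume that $\mu=\sigma=1$.

*Step 1: the problem.* Write $x=(p,y)\in\mathbb R^{N-1}\times\mathbb R$. Choose unit vectors $v_1,\dots,v_m\in\mathbb R^{N-1}$ with $\langle v_j,v_{j'}\rangle=-1/(m-1)$ for $j\ne j'$. They sum to zero.

Divide the samples into $m$ groups of sizes $M_j\in\{\lfloor M/m\rfloor,\lceil M/m\rceil\}$. For sample $i$ in group $j$, put $\bar g_i:=\lfloor M/m\rfloor v_j/M_j$. Then $\sum_i\bar g_i=0$, $\min_i\|\bar g_i\|\ge1/2$, and $\max_i\|\bar g_i\|=1$.

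Let $k:=\kappa-2\ge1$ and $\mathcal C:=\{(p,y)\colon\sqrt k\|p\|\le y\}$. Define

$$f_i(x):=\frac12\|x\|^2+\frac{k+1}2d(x,\mathcal C)^2+\langle\bar g_i,p\rangle,\qquad x_0:=(0,1).$$

Each $f_i$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. Moreover, $x^\star=0$ and $g_i=(\bar g_i,0)$.

For $y>0$, the middle term of $f_i$ equals $\frac12(\sqrt k\|p\|-y)_+^2$. With $\rho_t:=(\sqrt k\|p_t\|-y_t)_+$, iteration (4) becomes

$$y_{t+1}=(1-\lambda_t)y_t+\lambda_t\rho_t,\qquad p_{t+1}=p_t-\lambda_t\bar g_{i_t}-\delta_t,\tag{14}$$

where $\|\delta_t\|\le\lambda_t(\|p_t\|+\sqrt k\rho_t)$. In particular, $y_t$ stays positive. We shall prove that

$$y_n\ge\frac{\sqrt{km}}{32000\,n}.\tag{15}$$

Padding with zero steps then gives the same bound for each of $y_0,\dots,y_n$, and hence for their convex combinations. Since $k\ge\kappa/3$ and $f(x)-f(0)\ge\|x\|^2/2$, the theorem follows.

*Step 2: a small $y_n$ forces small oscillations.* For $\lambda\in[0,1/2]$, we have $1-\lambda\ge4^{-\lambda}$. If $\sum_{t<n}\lambda_t<1$, then $y_n\ge1/4$ and (15) holds. Otherwise, choose a terminal interval $I\subset\{0,\dots,n-1\}$ with $\sum_{t\in I}\lambda_t\in[1,3/2]$.

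Every product of factors $1-\lambda_t$ over a subset of $I$ is at least $1/8$. Thus (14) gives $y_t\le8y_n$ on $I$ and $\sum_{t\in I}\lambda_t\rho_t\le8y_n$. Using $\sqrt k\|p_t\|\le y_t+\rho_t$, we obtain

$$A:=\sum_{t\in I}\lambda_t\|p_t\|\le\frac{20y_n}{\sqrt k},\qquad D:=\sum_{t\in I}\|\delta_t\|\le28\sqrt k\,y_n.\tag{16}$$

*Step 3: few consecutive samples cannot cancel.* Let $b:=\lfloor m/2\rfloor\ge m/3$. Partition $I$ into $B\le4n/m$ blocks of at most $b$ consecutive steps.

For a given block, choose a set $G$ of exactly $b$ groups containing all those used in the block. Let $u$ be the unit vector along $\sum_{j\in G}v_j$. For $j\in G$,

$$\langle u,v_j\rangle=\Big(\frac{m-b}{b(m-1)}\Big)^{1/2}\ge\frac1{\sqrt m}.$$

Hence $\langle u,\bar g_{i_t}\rangle\ge1/(2\sqrt m)$ throughout the block.

*Step 4: bounding the total step length.* Put $a:=\sqrt m/(128n)$. Call $t\in I$ *inner* if $\|p_t\|\le a$, and *outer* otherwise. The outer step sizes sum to at most $A/a$.

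In a block that contains inner steps, let $t_1$ and $t_2$ be the first and last of them. Taking the inner product of (14) with $u$ gives

$$\sum_{t_1\le t<t_2}\lambda_t\le2\sqrt m\Big(2a+\sum_{t_1\le t<t_2}\|\delta_t\|\Big).$$

It remains to bound $\lambda_{t_2}$. If $t_2$ is the last inner step in all of $I$, we use $\lambda_{t_2}\le1/2$. Otherwise, let $t_3$ be the next inner step. Since $\|p_{t_3}-p_{t_2}\|\le2a$, (14) gives

$$\frac{\lambda_{t_2}}2\le2a+\sum_{t_2<t<t_3}\lambda_t+\sum_{t_2\le t<t_3}\|\delta_t\|.$$

The steps strictly between $t_2$ and $t_3$ are outer, and the intervals $[t_2,t_3)$ from different blocks are disjoint. Adding all the contributions yields

$$1\le\sum_{t\in I}\lambda_t\le\frac Aa+2\sqrt m(2aB+D)+2\Big(2aB+\frac Aa+D\Big)+\frac12.$$

The terms containing $aB$ total at most $8\sqrt m\,aB\le1/4$. By (16) and $n\ge km$,

$$\frac14\le\frac{3A}a+4\sqrt mD\le\Big(\frac{7680\,n}{\sqrt{km}}+112\sqrt{km}\Big)y_n\le\frac{7792\,n}{\sqrt{km}}\,y_n.$$

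This proves (15). □

*Proof of Proposition III.1:* Translate so that $x^\star=0$, and suppose that the claim fails. Then there is $r<\operatorname{tr}\Sigma^{1/2}/(8\theta)$, $r\ge0$, with $\mathbb E\|x_n\|^2\le r^2\eta_n^2$ for all large $n$.

Let $H$ be the pseudoinverse of $\Sigma^{1/2}$, and put $\psi(x):=\langle x,Hx\rangle\ge0$. The matrix $H\Sigma H$ is an orthogonal projection, and $\mathbb E_n[g_{i_n}]=0$. Therefore,

$$\mathbb E_n\big[w_n\langle Hx_n,g_{i_n}\rangle\big]=\mathbb E_n\big[(w_n-1)\langle Hx_n,g_{i_n}\rangle\big]\le\theta\|x_n\|.$$

We also have $\mathbb E[\psi(g_{i_n})]=\operatorname{tr}\Sigma^{1/2}$, $w_n\ge1/2$, and $\|\nabla f_{i_n}(x_n)-g_{i_n}\|\le L\|x_n\|$. Expanding $\psi(x_{n+1})$ gives

$$\mathbb E[\psi(x_{n+1})]-\mathbb E[\psi(x_n)]\ge\eta_n^2\Big(\frac14\operatorname{tr}\Sigma^{1/2}-2\theta r\Big)-O(\eta_n^3).$$

Thus the nonnegative sequence $\mathbb E[\psi(x_n)]$ is eventually strictly increasing. This contradicts $\mathbb E\|x_n\|^2\to0$. □
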